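# Traffic Dependence and Computational Hardness of Optimal Routing in Two-Stage Connecting Networks

Claude

*Autonomous unpublished manuscript*

*Beneš suggested in 1966 that the optimal routes in a connecting network are usually determined by its structure and do not depend on the traffic. We determine how badly this can fail in his own model, in which holding times are exponential, every idle inlet-outlet pair calls at the same rate λ, and decisions depend only on the current state and the new call.*

*For every large n we construct a two-stage network, of size polynomial in n, with the following property. Put H = nⁿ, and take any two values of λ in $[2^{-H},H]$ whose ratio is at least 1 + 1/H. Then any one way of choosing routes has, at one of these values, at least $2^H$ times the minimum loss. This holds even if the rejection of unblocked calls is adjusted separately for each value. The number H is at least a fixed power of the number of states, and the result is best possible apart from the value of that power. The networks are built for the purpose, and their minimum losses are extremely small.*

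*The same construction shows that recognizing wide-sense nonblocking two-stage networks is EXPTIME-complete. Routing without loss in such networks takes exponential time in the worst case, although no call need ever be rejected.*

## I. INTRODUCTION

In Ref. 1, Beneš posed the problem of routing calls so as to minimize the loss, and reduced it to a linear program with variables for every state of the network. He then sought a simpler description of the answer. For networks with certain monotone properties, he showed that the best route for an accepted call can be read from a combinatorial ordering of the states, in which the traffic plays no part. He later gave a combinatorial solution for progressive gradings [2].

His examples led him to three expectations [1, Section IX]:

- The monotone properties persist in larger networks.
- In most cases the optimal policy depends on the network alone.
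- Choosing routes is much easier than deciding which calls to accept.

We ask how much of this can hold for general networks. Two stages of switching, with every call using exactly one link, turn out to be enough to make optimal routes about as sensitive to the traffic as the number of states permits. They are also enough to make the choice of routes intractable when the question of rejection does not arise.

It is familiar that optimal *acceptance* decisions, such as trunk reservation levels, vary with the load [3]. Our result concerns routes, and it allows the acceptance decisions to vary freely. We know of no earlier lower bound of this kind for Beneš's model.

On the computational side, Papadimitriou and Tsitsiklis [4] proved that optimal control of closed multiclass queueing networks is EXPTIME-complete. Their instances specify queues, job classes, and service rates, whereas ours specify only crosspoints. For online matching over a finite horizon, without departures, approximating the optimal policy's value is PSPACE-hard when the order of arrivals is fixed [5]. Teng and Yang [6] have recently shown it to be APX-hard for independent, identically distributed arrivals. Wide-sense nonblocking networks were introduced by Beneš (see Ref. 7), and their size was studied by Feldman, Friedman, and Pippenger [8]. We know of no earlier determination of the complexity of recognizing them.

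The closest work in method concerns existential pebble games. Kolaitis and Panttaja [9] proved these EXPTIME-complete, and Berkholz [10] sharpened the result. We borrow an idea from their one-way switches, which go back to Grohe [11]: a player may evade a question unless all the opponent's other pebbles are in the intended places. Our construction is self-contained. It realizes this idea with one link per call, and it allows an exact calculation of the probability that random traffic carries out a computation of given length.

Section II fixes the model and Section III states the results. Sections IV to VII give the construction, and Sections VIII to XI prove the theorems.

## II. NETWORKS, TRAFFIC, AND RULES

A connecting network has inlets, outlets, and a set of possible routes for each *call*, that is, for each inlet-outlet pair. A *state* is a set of disjoint routes, and $S$ is the set of states. We assume throughout that every call has at least one route.

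A *two-stage network* has *links*, together with crosspoints that join some links to some inlets and some outlets. A route for the call $(u,v)$ consists of $u$, $v$, and one link joined to both. Every set of disjoint routes is a state. The *size* $N$ is the total number of inlets, outlets, links, and crosspoints.

The traffic is that of Ref. 1. Each call in progress hangs up at rate 1. Each pair consisting of an idle inlet and an idle outlet attempts a call at rate $\lambda>0$. Hangups and attempts are *events*. An attempt with no free route is *blocked*. Calls in progress are never moved.

A *rule* $R$ (a routing matrix in Ref. 1) specifies, for each state and each unblocked attempt, the probability of each free route and the probability of rejection. It is *fixed* if all these probabilities are 0 or 1. A blocked or rejected attempt is *lost*, and leaves the state unchanged. We write $L(R,\lambda)$ for the long-run fraction of attempts lost, and

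$$L^*(\lambda)=\min_R L(R,\lambda).$$

The minimum is attained by a fixed rule [1, Theorem 5].

A *selection rule* $\varphi$ is a rule that rejects no unblocked call. A rule $R$ *follows* $\varphi$ if it accepts each unblocked attempt with some probability, depending on the state and the call, and routes the accepted ones according to $\varphi$. Every rule follows some selection rule. Two rules that follow the same one differ only in their rejections.

A network is *wide-sense nonblocking* if some set $U$ of states has these properties: it contains the empty state, it is closed under hangups, and every attempt made in a state of $U$ has a route leading to a state of $U$.

For each $\lambda>0$, this is equivalent to $L^*(\lambda)=0$. Indeed, a rule that stays in $U$ loses nothing. Conversely, all states that a rule can reach from the empty state are recurrent, so for a rule with zero loss they form such a set $U$.

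## III. SUMMARY AND DISCUSSION

**Theorem 1:** *There is a constant $c>0$ such that, for every sufficiently large $n$, some two-stage network with $O(n)$ inlets and size $n^{O(1)}$ has the following properties. The number $H=n^n$ satisfies $H\ge |S|^c$, and $L^*(\lambda)>0$ for all $\lambda>0$. If*

$$2^{-H}\le\lambda_1<\lambda_2\le H,\qquad \lambda_2\ge(1+1/H)\lambda_1, \tag{1}$$

*and if $R_1,R_2$ follow the same selection rule, then for at least one $i\in\{1,2\}$,*

$$L(R_i,\lambda_i)\ \ge\ 2^H L^*(\lambda_i).$$

*The inequality remains true if $L^*$ is replaced by the minimum over fixed selection rules.*

In particular, take the values $\lambda=(1+1/H)^i$ in the interval $[1,2]$. There are more than $H/2$ of them, and each needs its own selection rule if the loss is to be less than $2^H$ times the minimum. A prescription that does not mention $\lambda$, such as choosing the route that leaves the fewest calls blocked, fails at all but at most one of them.

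The next result shows that Theorem 1 cannot be much strengthened. It is an application of the Markov chain tree formula, and its first part is a perturbation bound of a known type [12].

**Theorem 2:** *The following hold in every connecting network in which each call has a route.*

*(i) If two values of $\lambda$ have ratio $\rho\ge1$, a rule optimal at either one has at most $\rho^{2|S|}$ times the minimum loss at the other.*

*(ii) One fixed rule is optimal for all $\lambda\le |S|^{-4|S|}$.*

The two theorems compare as follows.

| | Attained in Theorem 1 | Limit from Theorem 2 |
|---|---|---|
| Relative error in $\lambda$ that matters | $\lvert S\rvert^{-c}$ | an error $\lvert S\rvert^{-1}$ costs a factor below 8 |
| Cost of misjudging $\lambda$ by a factor at most 2 | at least $2^{\lvert S\rvert^{c}}$ | at most $4^{\lvert S\rvert}$ |
| Low traffic at which optimal routes still change | down to $2^{-\lvert S\rvert^{c}}$ | no change needed below $\lvert S\rvert^{-4\lvert S\rvert}$ |

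The last result concerns computation.

**Theorem 3:** *(i) Deciding whether a two-stage network is wide-sense nonblocking is EXPTIME-complete. Hence, for any fixed $\lambda>0$, approximating $L^*(\lambda)$ within any finite factor is EXPTIME-hard.*

*(ii) There is a constant $c'>0$ such that no deterministic algorithm using time $O(2^{N^{c'}})$ per call, preprocessing included, can route calls as they arrive, without ever losing one, in every wide-sense nonblocking two-stage network.*

Part (ii) uses no unproved hypothesis. Thus the exponentially large linear program of Ref. 1 has no efficient general substitute, even for the choice of routes alone.

These are worst-case results. Our networks have many more outlets than inlets, and Theorem 1 compares very small losses, as any theorem giving so large a ratio must do for the optimum. The results do not decide whether Beneš's expectations hold for particular families, such as Clos networks. Theorem 1 also does not apply to a controller that estimates $\lambda$ from records kept outside the network.

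The construction works as follows. The routes of the calls in progress store the memory of a program. Occasionally the traffic offers calls in just the order that advances the program, and the control must then advance it or risk a blocked call. Under good routing, a loss occurs only if a very long computation is completed. At its start, the control chooses between making the computation longer and making it depend on more coin tosses. The benefit of length depends on $\lambda$, while that of a toss does not. The choice therefore amounts to an estimate of $\lambda$.

## IV. PROGRAMS

Let $\Sigma=\{0,\dots,q-1\}$, with $q\ge2$. A *program* has *cells* $1,\dots,k$, with $k\ge4$. Each cell holds a digit of $\Sigma$, initially 0. Each cell $u$ has three other cells as *inputs*, and a table $f_u$ that assigns a subset of $\Sigma$ to each $(\sigma,\varepsilon)\in\Sigma^3\times\{0,1\}$.

The cells are updated in cyclic order, and one pass through $1,\dots,k$ is a *round*. To update $u$, an opponent supplies a bit $\varepsilon$. The controller then writes into $u$ an element of $f_u(\sigma,\varepsilon)$, where $\sigma$ lists the current contents of the inputs. If this set is empty, the program *fails*.

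The *position* at an update of $u$ consists of $u$ and the contents of the other cells. A *strategy* assigns a permitted digit, when there is one, to each position and bit.

We use programs in the following way. Suppose that some registers start at zero. In each round, a fixed acyclic circuit of three-input gates over $\Sigma$ reads the registers, some digits chosen by the controller, and one bit from the opponent. It produces new register contents and an alarm bit. This becomes a program when we list, in order:

1. *choice cells*, with $f_u=\Sigma$;
2. a *coin cell*, with $f_u=\{\varepsilon\}$;
3. one cell for each gate, in order of evaluation;
4. the register cells, each copying the gate that holds its new value;
5. a last cell, whose table is empty if the alarm bit is set and is $\{0\}$ otherwise.

The number of cells is linear in the size of the circuit.

## V. THE NETWORK OF A PROGRAM

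The network has inlets $0,1,\dots,k$. Inlets $1,\dots,k$ are *cell inlets*, and inlet 0 serves to check them. Below, the indices $a,b$ range over $\{0,\dots,k\}$, and $e$ ranges over $\{0,1\}$.

There are two kinds of *marks*: start marks $\langle b\rangle$, and data marks $\langle a,b,e,y\rangle$ with $y\in\Sigma$. In a data mark, $y$ is the content of a cell and $e$ is the parity of the round. The indices $a,b$ will keep different computations apart. An inlet will show a mark through the link that its call occupies.

Each cell inlet *owns* certain outlets. An owned outlet has a set of marks called its *answers*. It also has *conditions*, each requiring some other cell inlet to show a mark from a specified set.

*The start outlet* is owned by inlet 1. Its answers are all the marks $\langle b\rangle$. It has no conditions.

*The loading outlet* $(u,a,b)$, for $2\le u\le k$, is owned by $u$. Its only answer is $\langle a,b,0,0\rangle$. Its only condition is that inlet 1 show $\langle b\rangle$.

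*The working outlet* $(u,a,b,e,\sigma,\varepsilon)$, for $1\le u\le k$, is owned by $u$. Its answers are the marks $\langle a,b,e,y\rangle$ with $y\in f_u(\sigma,\varepsilon)$. It has one condition for each cell inlet $w\ne u$, namely that $w$ show a mark

$$\langle a,b,e,y\rangle\ \text{ if } w<u,\qquad \langle a,b,1-e,y\rangle\ \text{ if } w>u.$$

Here $y$ must be the appropriate entry of $\sigma$ if $w$ is an input of $u$, and is unrestricted otherwise.

An outlet $v$ owned by $u$ has two *answer links* for each answer and two *excuse links* for each condition. All of these are joined to $v$, to $u$, and to inlet 0.

When $u$ is connected to $v$ by an answer link, it *shows* the corresponding mark. When it is connected to $v$ by an excuse link for the condition on $w$, it holds an *excuse naming* $w$. The excuse asserts that this condition does not hold, and it is *false* in any state in which the condition does hold.

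There are two further kinds of outlet.

*The parking outlet* has $k+1$ *parking links*, indexed by $a$. Link $a$ is joined to every inlet, to the parking outlet, and to every working outlet with index $a$. Inlet 0 is *parked at* $a$ when this link connects it to the parking outlet.

*A test outlet* is provided for each pair $(\ell,\ell')$ of the following kind: $\ell$ is an excuse link for a condition on $w$, and $\ell'$ is an answer link, of an outlet owned by $w$, whose mark satisfies that condition. The test outlet is joined to $\ell$ and $\ell'$.

A call is *proper* if it goes from a cell inlet to an outlet it owns, or from inlet 0 to the parking outlet or a test outlet. The terms start call, loading call, working call, parking call, and test call always refer to proper calls. Finally, every improper call receives a *private link*, joined only to its inlet and its outlet.

This completes the network. Every call has a route, and the network can be constructed in time polynomial in $k$ and $q$. The proper calls have exactly the following routes.

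- A call to an owned outlet can use its answer and excuse links and, at a working outlet, parking link $a$.
- The parking call can use the parking links.
- A test call can use its two links $\ell,\ell'$.

An improper call may have routes besides its private link. This will not matter.

**Lemma 1:** *Suppose that all calls in progress are proper, inlet 0 is parked, and some excuse is false. Then the hangup of inlet 0, followed by a certain attempt, produces a blocked call.*

*Proof:* The false excuse and the mark that contradicts it occupy both links of some test outlet. That outlet is idle, since no test call is in progress. Let inlet 0 call it. ∎

## VI. THE TRUTHFUL RULE

A *step* is an attempted working call, with index $a$, made when all its conditions hold and inlet 0 is parked at $a$. The digits shown by the other cell inlets then define a position of the program. A step whose outlet has no answers is a *failure*.

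Given a strategy, the *truthful rule* is the fixed selection rule defined by these instructions.

1. An improper call takes its private link.
2. A test call takes a free link.
3. A parking call takes the least $a$ that is not the $a$-index of a loading or working call in progress.
4. A start call answers $\langle b\rangle$, for the least $b$ that is not the $b$-index of a loading or working call in progress.
5. A loading or working call with an unsatisfied condition takes an excuse naming the least inlet whose condition is unsatisfied.
6. A loading call whose condition holds takes its answer.
7. A working call whose conditions all hold takes parking link $a$, unless it is a step. At a step it takes the answer given by the strategy.

Ties between free links are broken in a fixed order. If an instruction cannot be carried out, the first free route is used.

In the next two lemmas, the network starts empty and the truthful rule faces an arbitrary sequence of events.

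**Lemma 2:** *Before the first failure, no excuse is false and every instruction can be carried out. In particular, no call is lost.*

*Proof:* We use induction on the events, and first check that the prescribed links are free.

A private link is free whenever its call is attempted. The answer and excuse links of an outlet owned by $u$ are joined to no inlets except $u$ and 0. So when $u$ is idle, at least one link of each pair is free.

There are $k+1$ indices and at most $k$ calls from cell inlets, so the indices in instructions 3 and 4 exist. The link chosen by instruction 3 is free, because a cell inlet occupies parking link $a$ only with a working call of index $a$.

In instruction 7, the other cell inlets occupy answer links. Thus parking link $a$ is free unless inlet 0 is parked there.

When a test call is attempted, inlet 0 is idle. If both its links were busy, they would carry proper calls of cell inlets, and an excuse would be false.

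It remains to show that no excuse becomes false. An excuse is not false when it is taken. It can become false only when the inlet $w$ that it names takes an answer. There are three cases.

If $w$ answers at a step, all the other cell inlets show marks, so none holds an excuse.

If $w=1$ answers $\langle b\rangle$, only the excuse of a loading call with index $b$ could be affected. By instruction 4, no such call is in progress.

Finally, let $w\ge2$ answer a loading call with indices $a,b$. Only the excuse of a working call with these indices could be affected. Inlet 1 now shows $\langle b\rangle$, and when it took this mark no such working call was in progress. Any such call was therefore made later, by an inlet other than 1, while its condition on inlet 1 was unsatisfied. By instruction 5, its excuse names 1 and not $w$. ∎

A step is *initial* if it is made by inlet 1 while inlets $2,\dots,k$ all show marks at loading outlets. Its position is the initial position of the program. A step by $u$ *continues* the preceding step if every event between the two is a hangup or an attempt of $u$.

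**Lemma 3:** *Up to and including the first failure, every step that is not initial continues the preceding step.*

*Proof:* Let $u$ make such a step at time $t$, with indices $a,b$. The other $k-1$ cell inlets show data marks with these indices. At least one of them does so by a working call, say $C$. This is because the step is not initial and inlet 1 owns no loading outlet.

Let $C'$ be the most recent of these $k-1$ calls, made at time $t'$. We claim that $C'$ is a working call. Otherwise it is a loading call, and at time $t'$ inlet 1 had been showing $\langle b\rangle$ since some time $t''$. The call $C$ was then made before $t'$ and is still in progress. It was not made before $t''$, by instruction 4. Nor was it made between $t''$ and $t'$, since no step can occur while inlet 1 shows a start mark. This contradiction proves the claim.

Thus a step occurred at $t'$, and inlet 0 was parked at $a$ at both $t'$ and $t$. It cannot have parked there anew in between, by instruction 3, since $C'$ was in progress. Hence every inlet except $u$ kept its call from $t'$ to $t$. The preceding step occurred at $t'$ or later, and the lemma follows. ∎

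## VII. RUNS

A *run* is an initial step followed by zero or more consecutive steps, each continuing the one before. By Lemma 3, the first failure under a truthful rule is the last step of a run. We now describe runs under any selection rule.

Call a state *full, with last inlet* $u$, where $1\le u\le k$, if for some $a,b,e$:

- inlet 0 is parked at $a$;
- inlets $1,\dots,u$ show marks $\langle a,b,e,\cdot\rangle$;
- inlets $u+1,\dots,k$ show marks $\langle a,b,1-e,\cdot\rangle$.

At a step by $u$, parking link $a$ is busy. So the call takes either an answer, which leaves a full state with last inlet $u$, or a false excuse. At a failure it must take a false excuse.

Write $u^+$ for the successor of $u$ in the cyclic order of the cells.

**Lemma 4:** *In a full state with last inlet $u$, each of $u$ and $u^+$ owns exactly two working outlets whose conditions all hold. The two differ only in $\varepsilon$. No other inlet owns such an outlet.*

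*Proof:* For $u$ and for $u^+$, the marks of the other cell inlets have the required pattern, and they determine $a,b,e,\sigma$. Let $w$ be any other cell inlet. If $u<k$, then $u$ and $u+1$ lie on the same side of $w$ but show different parities. If $u=k$, then $1$ and $k$ lie on opposite sides of $w$ but show the same parity. Either way, every working outlet of $w$ has an unsatisfied condition. ∎

A continuing step therefore either *repeats* the last update, from the same position, or *advances* to the next update. As long as its steps are answered, a run is an execution of the program in which only the last repetition of each update counts.

A run can be started from the empty state by the following *opening*. Inlet 0 makes the parking call and receives some link $a$. Inlet 1 makes the start call and receives some mark $\langle b\rangle$. Then each $u=2,\dots,k$ calls the loading outlet $(u,a,b)$, and receives either its answer or a false excuse. If all are answered, inlet 1 can hang up and make an initial step.

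## VIII. HARDNESS OF CHOOSING ROUTES

Call a position *safe* if from it the controller can avoid failure forever. There are finitely many positions, so from any unsafe position the opponent can force a failure.

**Lemma 5:** *The network of a program is wide-sense nonblocking if and only if the initial position is safe.*

*Proof:* Suppose it is safe. Choose a strategy that leads from safe positions only to safe positions, and use its truthful rule. Every step of a run is made from a safe position, since a repetition returns to the position just used. So no run ends in failure. By Lemmas 2 and 3, no call is ever lost.

Suppose it is unsafe. Offer the opening. Then let the cell inlets, in cyclic order, hang up and make steps, with bits chosen by the opponent's winning strategy. However these calls are routed, one of them eventually takes a false excuse. Lemma 1 then gives a blocked call. ∎

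*Proof of Theorem 3:* To decide whether a network is wide-sense nonblocking, begin with all of $S$. Repeatedly delete any state that has a hangup leading to a deleted state, or an attempt with no route to a remaining state. The network is wide-sense nonblocking exactly when the empty state survives. This takes exponential time.

For hardness we use the theorem of Chandra, Kozen, and Stockmeyer [13] that every language $X$ in EXPTIME is decided by an alternating Turing machine in polynomial space. We may assume that branching is binary and that every computation halts.

For a given input word, build a program with $q=2$ as in Section IV. Its registers hold the machine's configuration, added modulo 2 to the initial configuration so that they start at zero. Each round makes one move, using the coin at a universal configuration and a choice cell at an existential one. Halting configurations stay fixed, and rejecting ones set the alarm.

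The program has polynomial size, and its initial position is safe exactly when the word is in $X$. Lemma 5 proves completeness. An approximation within a finite factor distinguishes $L^*=0$ from $L^*>0$, so (i) follows.

For (ii), let the program simulate machines for both $X$ and its complement. Make cell 1 an additional choice cell. Its value in the first round is stored, and selects the machine whose rejection sets the alarm. Exactly one of the two values leads to a safe position. The network is therefore wide-sense nonblocking for every input word.

Present the opening and an initial step to an algorithm that never loses a call. By Lemma 1 it cannot take a false excuse. By the second half of the proof of Lemma 5 it cannot answer with the unsafe value. Its first $k+2$ routing decisions therefore reveal whether the word is in $X$.

By the time hierarchy theorem, we may choose $X$ in EXPTIME so that it cannot be decided in time $O(2^m)$ on words of length $m$. The networks have size $O(m^d)$ for a constant $d$, and any $c'<1/d$ gives (ii). ∎

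## IX. PROBABILITIES OF RUNS AND OF LOSSES

We return to random traffic. Let $D$ be the number of outlets minus $k$, and put

$$z=\frac{2\lambda}{k(k+1)+\lambda(kD+2)},\qquad \zeta=\frac{z}{1-z}=\frac{2\lambda}{k(k+1+\lambda D)}<1. \tag{2}$$

**Lemma 6:** *Under any selection rule, suppose that a step by $u$ has just been answered. For each $w\in\{u,u^+\}$ and each bit $\varepsilon$, the conditional probability, given the past, that this step is continued by a step of $w$ with bit $\varepsilon$ is $z/2$.*

*Proof:* As long as the other $k$ inlets keep their calls, no attempt by $w$ is blocked. An improper call has its private link, and the answer and excuse links of a proper call are free because inlet 0 is parked.

Let $h$ be the probability, starting with $w$ busy, that $w$ calls one of the two outlets of Lemma 4 before another inlet hangs up. First $w$ must hang up, which has probability $1/(k+1)$. There are then $D$ idle outlets, including those two. A call to any of the other $D-2$ makes $w$ busy again, and its route does not affect the event in question. Hence

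$$h=\frac1{k+1}\cdot\frac{2\lambda+\lambda(D-2)h}{k+\lambda D}.$$

The solution is $h=z$. The two outlets are called at the same rate, so each bit has probability $z/2$. ∎

Suppose that the rule answers every step except failures, and that a failure cannot occur sooner than $d$ advances from now. Summing over the numbers of repetitions gives

$$\Pr\{\text{the run makes } d \text{ more advances}\}=\Big(\sum_{i\ge0}z^{i+1}\Big)^d=\zeta^d. \tag{3}$$

Given this event, the bits of the new steps are independent and fair.

We next relate the loss to a single excursion from the empty state. A *cycle* starts in the empty state and ends with the first event after which the network is empty. Let $\pi(R,\lambda)$ be the probability that some call is lost in a cycle, and put

$$K=1+(k+1)\big(1+\lambda(k+1)N\big)^{k+1}.$$

**Lemma 7:** *For every rule $R$,*

$$\pi(R,\lambda)/K\le L(R,\lambda)\le K\pi(R,\lambda).$$

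*If $R$ follows $\varphi$, then $\pi(R,\lambda)\ge\pi(\varphi,\lambda)$.*

*Proof:* In a nonempty state, the next event is a hangup with probability at least $(1+\lambda(k+1)N)^{-1}$. At most $k+1$ successive hangups empty the network. So from any state, the expected number of events until it is empty is at most $K-1$.

The expected number of attempts in a cycle therefore lies between 1 and $K$. By conditioning on the first loss, the expected number of losses lies between $\pi$ and $K\pi$. The renewal-reward theorem gives $L$ as the ratio of the second expectation to the first.

For the last assertion, couple $R$ and $\varphi$ so that they agree until $R$ rejects an unblocked call. That rejection is itself a loss. ∎

## X. A NETWORK WHOSE ROUTES MUST ESTIMATE THE TRAFFIC

Take $q=n$, and put

$$H=n^n,\qquad \Delta=H^4,\qquad J=H^6,\qquad T=H^{12}.$$

We use the following program.

> In round 1 the controller chooses an integer $j$ with $0\le j<J$. The coin is inspected in rounds $T+1,\dots,2T-j^2$. If all these $T-j^2$ bits are 1, the program fails at the last update of round $2T+2\Delta j$. Otherwise it never fails.

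This needs only $k=O(n)$ cells. There are $6n$ choice cells, whose values are ignored after round 1, and four registers of at most $13n$ digits each:

- a round counter, which stops at $4T$;
- the stored value of $j$;
- an accumulator, to which $j$ is added in rounds $2,\dots,j+1$, so that it holds $j^2$ by the end of round $T$;
- a flag recording whether an inspected bit was 0.

Multiplication by $\Delta$ is a shift in base $n$. Each round thus requires a bounded number of additions, comparisons, and selections. Done digit by digit, each takes $O(n)$ three-input gates.

The resulting network has size $N=n^{O(1)}$. A state assigns to each inlet either nothing or a link and an outlet, so

$$|S|\le(1+N^2)^{k+1}=H^{O(1)}. \tag{4}$$

Define

$$\xi(\lambda)=-k\log_2\zeta=k\log_2\!\Big[\frac k2\Big(D+\frac{k+1}{\lambda}\Big)\Big],
\qquad
W_j=\zeta^{\,k(2T+2\Delta j)}\,2^{-(T-j^2)}.$$

Thus $W_j\le1$ has one factor $\zeta$ for each update and one factor $1/2$ for each inspected bit. Completing the square in $j$ gives

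$$W_j=W\cdot 2^{(j-\Delta\xi)^2}, \tag{5}$$

where $W=2^{-(2\xi+1)T-\Delta^2\xi^2}$ does not depend on $j$.

Let $\psi_j$ be the truthful rule for the strategy that always writes the digits of $j$ in the choice cells. Also put

$$\theta=\frac{\min(1,\lambda)}{N(k+1)(1+\lambda N)}.$$

**Lemma 8:** *(i) For every $j$ and every $\lambda>0$,*

$$L(\psi_j,\lambda)\le K^2W_j/\zeta.$$

*(ii) Every selection rule $\varphi$ determines an integer $j(\varphi)\in[0,J)$, independent of $\lambda$, such that for every $R$ following $\varphi$ and every $\lambda>0$,*

$$L(R,\lambda)\ge\theta^{3k+3}\,W_{j(\varphi)}/K.$$

*Proof:* (i) By Lemmas 2 and 3, a cycle with a loss contains a run ending in failure. After its initial step, such a run must make $k(2T+2\Delta j)-1$ advances, and all its inspected bits must be 1. By (3), this has conditional probability $W_j/\zeta$. The expected number of initial steps in a cycle is at most $K$. Hence $\pi(\psi_j,\lambda)\le KW_j/\zeta$, and Lemma 7 applies.

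(ii) Consider the following sequence from the empty state. Perform the opening, and then let each of $u=1,\dots,k$ hang up and make a step with bit 0. At each attempt, take the route to which $\varphi$ gives the greatest probability, breaking ties in a fixed order. Stop if a false excuse is taken.

This sequence has at most $3k+1$ events, and it does not depend on $\lambda$. In any state the total event rate is at most $(k+1)(1+\lambda N)$, and the most probable route has probability at least $1/N$. So each prescribed event, with its prescribed route, has conditional probability at least $\theta$.

If the sequence stops at a false excuse, put $j(\varphi)=0$. The two further events of Lemma 1 give

$$\pi(\varphi,\lambda)\ge\theta^{3k+3}\ge\theta^{3k+3}W_0.$$

Otherwise the sequence ends in a full state representing the end of round 1. Let $j=j(\varphi)$ be the integer chosen in that round. We claim that, with probability at least $W_j$, the run continues until a step takes a false excuse.

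To see this, modify $\varphi$ so that it takes an answer whenever it would have taken an excuse at a step other than a failure. By (3), the modified run ends in failure with probability $W_j\zeta^{-k}\ge W_j$. Later values of the choice cells do not affect this probability. Couple the two rules until they first differ. Whenever the modified run ends in failure, the original run takes a false excuse at that step or at an earlier one. This proves the claim.

At that moment all calls are proper and inlet 0 is parked, so Lemma 1 applies. The network has not been empty since the first event. Therefore

$$\pi(\varphi,\lambda)\ge\theta^{3k+1}\,W_j\,\theta^2.$$

In both cases Lemma 7 gives the stated bound. ∎

*Proof of Theorem 1:* The bound $H\ge|S|^c$ is (4). Positivity of $L^*$ follows from Lemma 8(ii).

Uniformly for $2^{-H}\le\lambda\le H$, each of

$$\xi,\qquad \log_2(1/\zeta),\qquad \log_2(1/\theta),\qquad \log_2K$$

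is positive and at most $n^{O(1)}H$. In particular, for large $n$ we have $0<\Delta\xi<J$, so $j^*=\lfloor\Delta\xi\rfloor$ is a permitted choice. By (5), $W_{j^*}\le2W$. Lemma 8 now shows that, for every $R$ following $\varphi$,

$$\log_2\frac{L(R,\lambda)}{L(\psi_{j^*},\lambda)}\ \ge\ \big(j(\varphi)-\Delta\xi(\lambda)\big)^2-n^{O(1)}H. \tag{6}$$

Let $\lambda_1,\lambda_2$ satisfy (1). Then

$$\frac{D+(k+1)/\lambda_1}{D+(k+1)/\lambda_2}\ \ge\ 1+\frac{k+1}{H(\lambda_2D+k+1)}\ \ge\ 1+\frac1{H^2D}.$$

Since $\log_2(1+y)\ge y$ for $0\le y\le1$, it follows that

$$\Delta\xi(\lambda_1)-\Delta\xi(\lambda_2)\ge H^2/D.$$

The one number $j(\varphi)$ is therefore at distance at least $H^2/(2D)$ from $\Delta\xi(\lambda_i)$ for some $i$. For that $i$, the right side of (6) is at least

$$\frac{H^4}{4D^2}-n^{O(1)}H.$$

This exceeds $H$ for large $n$, because $D=n^{O(1)}$. The comparison rule $\psi_{j^*}$ is a fixed selection rule, so both forms of the inequality follow. ∎

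## XI. BOUNDS VALID FOR ALL NETWORKS

We use the Markov chain tree formula [14, Chapter 6]. In a finite irreducible chain, the stationary probability of $x$ is proportional to the sum $\tau_x$, over all spanning trees directed toward $x$, of the product of the transition rates on the tree.

*Proof of Theorem 2:* Put $s=|S|\ge2$, and fix a rule $R$. The states reachable from the empty state form an irreducible class that does not depend on $\lambda$. Every transition rate is 1 or a constant multiple of $\lambda$. So each $\tau_x$ is a polynomial in $\lambda$ with nonnegative coefficients and degree less than $s$.

Let $\alpha_x$ be the number of possible attempts in state $x$, and let $\ell_x\le\alpha_x$ be the sum of their probabilities of being lost. Then

$$L(R,\lambda)=\frac{P_R(\lambda)}{Q_R(\lambda)},\qquad P_R=\sum_x\ell_x\tau_x,\qquad Q_R=\sum_x\alpha_x\tau_x.$$

Replacing $\lambda$ by $\rho\lambda$ multiplies each of $P_R,Q_R$ by a factor between 1 and $\rho^s$. Hence

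$$\rho^{-s}L(R,\lambda)\le L(R,\rho\lambda)\le\rho^sL(R,\lambda).$$

Applying this to an optimal rule for each of the two values proves (i).

For (ii), let $R$ be fixed, so that all coefficients are integers. There are at most $s^{s-1}$ trees with a given root. Also $\alpha_x<s$, since every call has a route and so gives a state of its own. The coefficients of $P_R$, and those of $Q_R$, therefore sum to at most $s^{s+1}$.

For two fixed rules $R,R'$, the difference of their losses has the sign of

$$P_RQ_{R'}-P_{R'}Q_R.$$

This polynomial has integer coefficients of absolute value at most $B=s^{2s+2}$. Unless it vanishes identically, its lowest nonzero term outweighs all the others for $0<\lambda<1/(B+1)$. That interval contains $(0,s^{-4s}]$.

The ranking of the finitely many fixed rules is thus the same throughout $(0,s^{-4s}]$. Since some fixed rule is optimal at each $\lambda$, one fixed rule is optimal on the whole interval. ∎
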